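# The exact convergence rate of cumulative step-size adaptation on high-dimensional quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the almost sure convergence rate of the evolution strategy with cumulative step-size adaptation (CSA), the step-size rule of CMA-ES, on high-dimensional convex quadratics. The rate is given by the root of one scalar equation in the Hessian spectrum. Our upper and lower bounds agree to a factor $1+o(1)$ and hold from every initial state. They are uniform in the condition number, provided the largest eigenvalue is comparable to the mean eigenvalue. The cumulation parameter ranges over $1/d\ll c\lesssim1/\sqrt d$. As consequences, we prove the constant $\sqrt2-1$ predicted by Arnold and Beyer for the sphere, find the sharp rate on ill-conditioned ellipsoids, and locate a transition at which a single small eigenvalue begins to slow the algorithm.

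## 1. Introduction

Evolution strategies minimize a function by sampling Gaussian perturbations and moving toward those that rank best. They are standard tools in black-box optimization and policy search [17]. Their speed depends on the sampling radius. The usual way to control it, and the one used in CMA-ES, is cumulative step-size adaptation [9]. CSA keeps an exponential moving average of past steps, called the evolution path. It enlarges the radius when this path is longer than it would be for a random walk, and shrinks it otherwise.

The quantitative theory of CSA rests on mean-value approximations. Arnold and Beyer [3] predicted that on the sphere it attains a fraction $2(\sqrt2-1)$ of the optimal rate. Beyer and Hellwig [4] extended the analysis to ellipsoids, and Omeradzic and Beyer [14] to large populations. These works neglect fluctuations and solve for a steady state.

Rigorous results give less precise information. For the $(1+1)$ strategy with a success rule, there are bounds on the order of the rate [2, 13]. For strategies with recombination but no cumulation, Touré, Auger and Hansen [18] prove that a linear rate exists, without determining its sign. This Markov chain approach has since been extended to CMA-ES [6, 8] and to neighborhoods of local minima [7]. It expresses the rate through a stationary law that is not explicit. Explicit rates with cumulation are known on linear functions, where the step size diverges [5]. To our knowledge, the predictions for quadratics have remained unproved in the literature.

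In this paper, we compute the rate to leading order. The Hessian may have arbitrarily small eigenvalues, so the rate may be smaller than any function of $d$. An approximation of the trajectory with additive errors is therefore not enough.

We treat the evolution path as a fast variable and remove it with an approximate solution of a Poisson equation. This is the perturbed test function method [12, 15]. Jagannath and Sarangian [11] apply it to the moving averages in adaptive SGD, and show that in high dimensions the response of the corrector to a parameter step survives in the limit. Here the analogous term provides the feedback on the step size. We combine the corrector with Lyapunov functions built from the resolvent of the Hessian, whose dissipation absorbs the averaging errors. The resulting equation resembles the Malthusian equation for constant-step SGD of Paquette, Lee, Pedregosa and Paquette [16], which also has a transition at the spectral edge.

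Section 2 states the theorem and Section 3 gives applications. Section 4 reduces the proof to four estimates, which are established in Sections 5–7.

## 2. Setup and Main Results

### 2.1. Cumulative step-size adaptation

Fix a population size $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda$, not all equal. Let $N_{1:\lambda}<\dots<N_{\lambda:\lambda}$ be standard normal order statistics, and set
$$\kappa=\Big(\sum_iw_i^2\Big)^{1/2},\qquad \gamma=-\frac1\kappa\sum_iw_i\,\mathbb EN_{i:\lambda}>0 .$$

The state is $(x_t,\sigma_t,p_t)\in\mathbb R^d\times(0,\infty)\times\mathbb R^d$. At each step, draw independent $z_1,\dots,z_\lambda\sim\mathcal N(0,I_d)$ and order them so that $f(x_t+\sigma_tz_{i:\lambda})$ increases with $i$. Given a cumulation parameter $c\in(0,1)$, put $b=\sqrt{c(2-c)}$ and
$$Z_t=\frac1\kappa\sum_iw_iz_{i:\lambda},\qquad x_{t+1}=x_t+\kappa\sigma_tZ_t,\qquad p_{t+1}=(1-c)p_t+bZ_t .$$
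Given a damping $D>0$, we allow either standard update:
$$\log\frac{\sigma_{t+1}}{\sigma_t}=\frac cD\Big(\frac{|p_{t+1}|}{\mathbb E|z_1|}-1\Big)\qquad\text{or}\qquad\log\frac{\sigma_{t+1}}{\sigma_t}=\frac c{2D}\Big(\frac{|p_{t+1}|^2}{d}-1\Big).\tag{2.1}$$
The classical setting is $c=1/\sqrt d$ and $D=1$; see [14].

### 2.2. Main result

Let $f(x)=\varphi\big((x-x^*)^\top H(x-x^*)\big)$, where $\varphi$ is strictly increasing and $H\succ0$. The algorithm uses only ranks, so we normalize $\operatorname{Tr}H=d$. Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues. The function
$$m(z)=\frac1d\sum_i\frac{\nu_i^2}{\nu_i-z}$$
is convex and increases from $1$ to $\infty$ on $[0,\nu_1)$. Hence there is a unique $\omega\in(0,\nu_1)$ with
$$m(\omega)=2(1-D\omega).\tag{2.2}$$
It satisfies $\omega<1$ and $D\omega<1/2$. Define
$$k_*=\frac1{1-D\omega}\in(1,2),\qquad \rho(H)=\frac{\gamma^2}{d}\,\frac{\omega}{1-D\omega}.$$

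**Theorem 2.1.** *Fix $\lambda,w,D$, a constant $K\ge1$, and $\eta\in(0,1)$. There is $C_0$, depending only on these, with the following property. Suppose that*
$$\nu_d\le K,\qquad C_0/d\le c\le K/\sqrt d .$$
*Then for either rule in (2.1) and every initial state with $x_0\ne x^*$, almost surely*
$$-(1+\eta)\rho(H)\le\liminf_{t\to\infty}\frac{\log|x_t-x^*|}t\le\limsup_{t\to\infty}\frac{\log|x_t-x^*|}t\le-(1-\eta)\rho(H).$$

The limit in $t$ is taken at fixed $d$, and there is no lower bound on $\nu_1$.

To interpret (2.2), take $x^*=0$ and $H$ diagonal. Write $h=\kappa\sigma d/\gamma$ and $s=h/|Hx|$. In the time variable $\gamma^2t/d$, the formally averaged equations for $X_i=x_i^2$ are
$$\dot X_i=-2s\nu_iX_i+h^2/d,\qquad \dot h=(1-s)h/D .$$
Suppose that $s$ is constant and that $X_i$ and $h^2$ decay at rate $2s\omega$. The first equation and $\sum_i\nu_i^2X_i=h^2/s^2$ give $s=2/m(\omega)$. The second gives $s=1/(1-D\omega)$. The proof does not assume such a steady state.

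The theorem concerns isotropic sampling with a fixed population. It does not cover Hessians dominated by a few large eigenvalues. It also requires $cd$ to be large, so it does not cover the current CMA-ES default [10], for which $cd$ is of order $\gamma^2$.

## 3. Applications

In this section $d\to\infty$ and $cd\to\infty$ under the hypotheses of Theorem 2.1. The rate is then $(1+o(1))\rho(H)$.

### 3.1. The sphere

**Corollary 3.1.** *If $H=I$ and $D=1$, then $\rho(H)=(\sqrt2-1)\gamma^2/d$.*

*Proof.* Equation (2.2) becomes $(1-\omega)^2=1/2$. ∎

With equal weights on the best $\mu$ samples, $\gamma^2=\mu c_{\mu/\mu,\lambda}^2$ in the usual notation. This is the prediction of [3].

### 3.2. Ill-conditioned problems

**Corollary 3.2.** *We have $\rho(H)=(1+O(\nu_1))\,\gamma^2\nu_1/d$. In particular, if $H\propto\operatorname{diag}(1^a,2^a,\dots,d^a)$ with $a>0$, then $\rho(H)\sim(a+1)\gamma^2d^{-(a+1)}$.*

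*Proof.* Equation (2.2) reads
$$1=2D\omega+\frac\omega d\sum_i\frac{\nu_i}{\nu_i-\omega}\le\frac{(2D+1)\nu_1}{1-\omega/\nu_1}.$$
Thus $1-\omega/\nu_1\le(2D+1)\nu_1$. In the example, $\nu_d\le a+1$ and $\nu_1\sim(a+1)d^{-a}$. ∎

On ill-conditioned problems, the rate is therefore $\gamma^2$ times the ratio of the smallest eigenvalue to the trace. To leading order it depends on neither $c$ nor $D$.

### 3.3. A transition caused by one eigenvalue

**Corollary 3.3.** *Let $D=1$ and $H\propto\operatorname{diag}(\nu,1,\dots,1)$, with $\nu\in(0,1)$ fixed. Then*
$$\frac d{\gamma^2}\,\rho(H)\to\min\Big\{\frac\nu{1-\nu},\ \sqrt2-1\Big\}.$$

*Proof.* On $[0,\nu)$ we have $m(z)\to1/(1-z)$, and $\omega<\nu_1\to\nu$. Hence $\omega\to\min\{\nu,1-1/\sqrt2\}$. ∎

So an isolated eigenvalue affects the leading-order rate exactly when it lies below $1-1/\sqrt2$.

## 4. Proof of the Main Theorem

Take $x^*=0$ and $H$ diagonal. We suppress the time index. A prime denotes the next state and $\Delta$ an increment. Unless stated otherwise, $\mathbb E$, $\mathbb P$ and the $L^q$ norms $\|\cdot\|_q$ are conditional on the current state. Set
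$$\delta=\frac{\gamma^2}d,\quad \varepsilon=\frac1{\sqrt{cd}},\quad \bar\sigma=\kappa\sigma=\frac{\gamma h}d,\quad G=|Hx|,\quad e=\frac{Hx}G,\quad s=\frac hG,\quad r=\frac{|p|^2}d,$$
$$k=\min(s,\sqrt d),\quad k_+=k+\varepsilon k^2,\quad \Gamma=1+k^2,\quad \ell=\Delta\log h^2,\quad T_t=\sum_{n<t}k_n .$$
We will use the elementary relations
$$d^{-1/4}+\sqrt c\lesssim\varepsilon,\qquad \delta=\gamma^2c\varepsilon^2,\qquad kG\le h,\qquad -2c/D\le\ell\lesssim c(1+r').$$

It suffices to prove the theorem for small $\eta$, with $O(\eta)$ in place of $\eta$. Constants $C,c_0>0$ and those in $\lesssim$ may change between lines. They may depend on $\lambda,w,D,K,\eta$ and on fixed auxiliary parameters, but not on $d,c,H$ or the state. Constants in $O(\eta)$ do not depend on $\eta$.

We write $o(1)$ for a quantity that tends to zero uniformly as $C_0\to\infty$, which forces $\varepsilon\to0$ and $d\to\infty$. We write $o(t)$ for an almost sure error as $t\to\infty$ with everything else fixed. An unindexed sum runs over times $n<t$.

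If the increments of an adapted process $\phi_t$ have bounded unconditional second moments, the martingale strong law gives
$$\phi_t=\sum\mathbb E\Delta\phi+o(t).\tag{4.1}$$
Since $|Z|^2\le\sum_j|z_j|^2$, every unconditional moment of $r_t$ is bounded in $t$. In particular $r_t=o(t)$. For fixed $M\succeq0$ and $\varrho>0$, the increments of $\log(x^\top Mx+\varrho h^2)$ are bounded by $|\ell|$ plus a fixed multiple of $|Z|$. These facts justify each use of (4.1), except one that is checked in Section 6.1.

### 4.1. Step 1: Averaging the evolution path

We begin with the law of one step. The proof is in Section 5.

**Lemma 4.1.** *For vectors $a$ and symmetric matrices $M$ determined by the state, the following hold.*

*(a) $\langle a,Z\rangle^2\le\sum_j\langle a,z_j\rangle^2$ and $\|Z^\top MZ-\operatorname{Tr}M\|_q\lesssim\|M\|_F$.*

*(b) $|\mathbb EZ+\gamma e|\lesssim k/\sqrt d$ and $\big|\mathbb E|Z|^2-d\big|\lesssim1+k$.*

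*(c) $\mathbb E\Delta x_i=-\delta k^{(i)}\nu_ix_i$, where $|k^{(i)}-k|\lesssim k^2/\sqrt d$. In particular $k^{(i)}\le k_+$.*

*(d) Each coordinate of $Z$ has density at most $\lambda!$.*

By (d), $x_t\ne0$ for all $t$ almost surely.

Call a state *good* if $|r-1|\le C_1\varepsilon$, and *bad* otherwise. We write $\mathcal E$ for an error of the form $\mathbf 1_{\rm bad}\,d^Ce^{Cr}$. Bad states need not be rare compared with $\nu_1$, so we bound them relative to a weight. The next two results are proved in Section 6.

**Lemma 4.2.** *There is $C_1=C_1(\lambda,w,D,K)$ such that the following holds for any fixed $C$ in $\mathcal E$, once $C_0$ is large. If $0\preceq M\preceq dI$ is deterministic and $W=h^2/(h^2+x^\top Mx)$, then*
$$\sum W\mathcal E\le d^{-2}\sum W+o(t).$$

**Proposition 4.3.** *There is a positive function $B$ of the state with the following properties.*

*(a) Always $e^{-C(1+r)}\le B/h^2\le d^{\sqrt\varepsilon}e^{C(1+r)}$. On good states,*
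$$1-o(1)\le B/h^2\le(1+o(1))(1+s^2)^{\sqrt\varepsilon},\qquad\|\Delta B\|_2=o(1)B,\qquad\|B/B'\|_q\lesssim1 .$$

*(b) For every fixed $q\ge1$,*
$$\mathbb E\Delta B+q\,\frac{\mathbb E(\Delta B)^2}B\le\delta B\Big[\frac2D(1-k)-\varepsilon^{3/4}k^2+o(1)\Big]+h^2\mathcal E .$$

*(c) Almost surely,*
$$\sum k^2\le Ct+o(t),\qquad\Big|\log h_t^2-\frac{2\delta}D(t-T_t)\Big|\le C\varepsilon\delta t+o(t).$$

Let $M,W$ be as in Lemma 4.2, and let $S=x^\top Mx+\beta B$ with $\beta\asymp1$. By (a), for fixed $c_0>0$,
$$(-c_0\delta+\mathcal E)h^2/S\le-\delta d^{-1/8}W+W\mathcal E .$$
Lemma 4.2 therefore gives
$$\sum(-c_0\delta+\mathcal E)\frac{h^2}S\le-\frac12\delta d^{-1/8}\sum W+o(t).\tag{4.2}$$

### 4.2. Step 2: The upper bound

**Lemma 4.4.** *Fix $g>0$ and $q\ge1$. Let $\varpi>0$ satisfy $|\nu_i-\varpi|\ge g\nu_i$ for all $i$. Let $\Pi$ project onto the coordinates with $\nu_i<\varpi$, and put*
$$A=H^2(H-\varpi)^{-1}(I-\Pi),\quad Q=x^\top Ax,\quad\bar m=2(1-D\varpi),\quad\beta=D\bar m/2,\quad V=Q+\beta B.$$
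*If $d^{-1}\operatorname{Tr}A\le\bar m-\eta$, then*
$$\mathbb E\Delta V+q\,\frac{\mathbb E(\Delta V)^2}V\le-2\delta k_+\varpi V+2\delta k|\Pi Hx|^2-\frac\eta3\delta h^2+h^2\mathcal E.\tag{4.3}$$
*On good states, $\|\Delta V\|_2=o(1)V$.*

*Proof.* We have $0\preceq A\preceq H/g$, $\eta\le\bar m\le2$, and
$$x^\top AHx=\varpi Q+G^2-|\Pi Hx|^2\lesssim G^2.$$
Also $\Delta Q=2\bar\sigma\langle Ax,Z\rangle+\bar\sigma^2Z^\top AZ$. Lemma 4.1 and $k^2G^2\le h^2$ give
$$\mathbb E\Delta Q\le-2\delta k_+\varpi Q-2\delta k\big(G^2-|\Pi Hx|^2\big)+\delta h^2(\bar m-\eta+o(1))$$
and $\|\Delta Q\|_2\lesssim\delta h(\sqrt Q+h)$. The last assertion of the lemma follows.

Now add $\beta$ times Proposition 4.3(b), taken with $2q$. The term $-\varepsilon^{3/4}k^2$ pays for replacing $k$ by $k_+$. It remains to show that, on good states,
$$-2kG^2+(\bar m-\eta)h^2+\bar mB-\tfrac12\bar m^2kB+o(1)B\le-\eta h^2/3 .$$
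On bad states, the positive terms are absorbed by $h^2\mathcal E$.

If $k\ge4/\bar m$, the inequality follows from $h^2\le(1+o(1))B$. Otherwise $k=s$ and $B=(1+o(1))h^2$, so the left side equals
$$h^2\Big[-\frac2k\Big(1-\frac{\bar mk}2\Big)^2-\eta+o(1)\Big].\qquad∎$$

Take $\varpi=(1-\eta)\omega$, so that $\Pi=0$ and we may use $g=\eta$. The concave function $2(1-Dz)-m(z)$ equals $1$ at $0$ and vanishes at $\omega$. It is therefore at least $\eta$ at $\varpi$, and Lemma 4.4 applies.

From $\Delta\log V\le\Delta V/V$ and (4.1)–(4.3), we get $\log V_t\le-2\varpi\delta T_t+o(t)$. Since $Q\ge\nu_1|x|^2$,
$$\log(|x_t|^2+h_t^2)\le-2(1-\eta)\omega\delta T_t+o(t).\tag{4.4}$$
Comparison with Proposition 4.3(c) gives $(1-D\varpi)T_t\ge(1-C\varepsilon)t-o(t)$. Since $D\omega<1/2$,
$$T_t\ge(1-2\eta)k_*t-o(t).\tag{4.5}$$
As $\rho(H)=\delta\omega k_*$, (4.4) and (4.5) prove the upper bound.

### 4.3. Step 3: The lower bound

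We prove the converse of (4.4) in Section 7.

**Proposition 4.5.** *Almost surely, $\log(|x_t|^2+h_t^2)\ge-2\omega\delta\,(T_t+O(\eta)t)-o(t)$.*

It remains to bound $T_t$ from above. By Proposition 4.3(c), for large $t$,
$$\log h_t^2\le-2\omega\delta T_t-\frac{2\delta}D\Big(\frac{T_t}{k_*}-t\Big)+\eta\delta t .$$
Combine this with Proposition 4.5. There is $C_2$, independent of $\eta$, such that for large $t$,
$$T_t\ge(1+C_2\eta)k_*t\quad\Longrightarrow\quad h_t^2\le e^{-\eta\delta t}(|x_t|^2+h_t^2)\quad\Longrightarrow\quad k_t\le\frac{h_t}{\nu_1|x_t|}\le1 .$$
Thus $T_t-(1+C_2\eta)k_*t$ eventually cannot increase while it is nonnegative. Its increments are at most $\sqrt d$, so it is bounded above. Proposition 4.5 now yields
$$\log(|x_t|^2+h_t^2)\ge-2(1+O(\eta))\rho(H)t-o(t).$$
Finally, Lemma 4.1(d) and Borel–Cantelli give $|x_{t+1}|\ge t^{-2}\bar\sigma_t$ for large $t$. Since $\ell_t=o(t)$, we have $h_t\le e^{o(t)}|x_t|$. This completes the proof of Theorem 2.1. ∎

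## 5. Controlling the selected step

### 5.1. Proof of Lemma 4.1

Write $Z=\sum_j\Omega_jz_j$, where $\Omega$ is a random permutation of the unit vector $w/\kappa$. Cauchy–Schwarz gives the first claim of (a). The second follows from
$$|Z^\top MZ-\operatorname{Tr}M|\le\sum_{i,j}\big|z_i^\top Mz_j-\mathbf 1_{i=j}\operatorname{Tr}M\big|.\tag{5.1}$$
Part (d) holds because $Z$ always equals one of at most $\lambda!$ standard Gaussian vectors.

**Part (b).** By (a), we may assume $s\le\sqrt d$. We express the weights through quantiles, as in quality gain analysis [1]. The samples are ranked by
$$F(z)=\langle e,z\rangle+\frac\varkappa2(z^\top Hz-d),\qquad\varkappa=\sigma/G\asymp s/d .$$
Let $\Phi_F$ be its distribution function and $\Phi$ the standard normal one. Put $U_j=\Phi_F(F(z_j))$ and $U_j^0=\Phi(\langle e,z_j\rangle)$. Both are uniform, and $U_j$ is monotonically coupled with $\Phi(F(z_j))$. The monotone coupling minimizes the $L^2$ distance, so
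$$\|U_j-U_j^0\|_2\le2\|\Phi(F(z_j))-U_j^0\|_2\lesssim s/\sqrt d .$$

There are functions $P_1,P_2,P_3$, depending only on $w$, such that
$$\mathbb E[\Omega_1\mid z_1]=P_1(U_1),\quad\mathbb E[\Omega_1^2\mid z_1]=P_2(U_1),\quad\mathbb E[\Omega_1\Omega_2\mid z_1,z_2]=P_3(U_1,U_2).$$
The first two are polynomials. The third is symmetric and polynomial on each side of the diagonal, so it is Lipschitz. We have
$$\mathbb EZ=\lambda\mathbb E[P_1(U_1)z_1],$$
$$\mathbb E|Z|^2-d=\lambda\mathbb E[P_2(U_1)(|z_1|^2-d)]+\lambda(\lambda-1)\mathbb E[P_3(U_1,U_2)\langle z_1,z_2\rangle].$$
Replace $U$ by $U^0$. By Bessel's inequality, the first expression changes by $O(s/\sqrt d)$. By Cauchy–Schwarz, the second changes by $O(s)$. The new expressions describe ranking by $\langle e,z\rangle$, for which they equal $-\gamma e$ and $O(1)$.

**Part (c).** At least $d/(2K)$ eigenvalues are at least $1/2$. Hence
$$|\mathbb Ee^{\mathrm iuF}|=\prod_i\frac{\exp\big(-\frac{u^2e_i^2}{2(1+u^2\varkappa^2\nu_i^2)}\big)}{(1+u^2\varkappa^2\nu_i^2)^{1/4}}\le\frac{\exp\big(-\frac{u^2}{2(1+K^2u^2\varkappa^2)}\big)}{(1+u^2\varkappa^2/4)^{d/(8K)}} .$$
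The right side is $O(\min(1,u^{-4}))$, and its integral is $O(\sqrt d/s)$. By Fourier inversion, $\psi=\lambda P_1\circ\Phi_F$ satisfies $\|\psi'\|_\infty\lesssim\min(1,\sqrt d/s)$ and $\|\psi''\|_\infty\lesssim1$.

Let $z^{(i)}$ be the $i$th coordinate of a sample. Reversing its sign changes $F$ by $-2e_iz^{(i)}$. So every Lipschitz $\phi$ satisfies
$$|\mathbb E[\phi(F)z^{(i)}]|\le\|\phi'\|_\infty|e_i|.$$
Thus $(\mathbb EZ)_i=\mathbb E[\psi(F)z^{(i)}]=-\gamma_ie_i$ with $|\gamma_i|\lesssim\sqrt d/s$. Set $k^{(i)}=s\gamma_i/\gamma$, or $k^{(i)}=k$ if $e_i=0$. This proves (c) when $s>\sqrt d$.

For $s\le\sqrt d$, integration by parts and the same reflection give
$$(\mathbb EZ)_i=e_i\,\mathbb E\psi'(F)+\varkappa\nu_i\mathbb E[\psi'(F)z^{(i)}]=e_i\big(\mathbb E\psi'(F)+O(s/d)\big).$$
By (b), $\sum_ie_i^2\gamma_i=\gamma+O(s/\sqrt d)$. Therefore $\gamma_i=\gamma+O(s/\sqrt d)$ whenever $e_i\ne0$. ∎

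### 5.2. Logarithms of quadratic forms

**Lemma 5.1.** *Let $M\succeq0$ be diagonal and nonzero, and let $R\ge\bar\sigma^2\|M\|_{\rm op}$. Put*
$$S=x^\top Mx+R,\quad\theta^2=\frac{\bar\sigma^2\|M\|_{\rm op}}S,\quad Y=\frac{\bar\sigma^2Z^\top MZ}S,\quad L=\frac{2\bar\sigma\langle Mx,Z\rangle}S,\quad\phi=\log\frac{x'^\top Mx'+R}S.$$
*Then*
$$\|L\|_q\lesssim\theta,\qquad\Big\|\phi-\log(1+Y)-\frac L{1+Y}\Big\|_q\lesssim\theta^2.\tag{5.2}$$
*If $R$ is a fixed multiple of $h^2$, then*
$$\mathbb E\Delta\log S\ge\mathbb E\log(1+Y)-2\delta k_+\frac{x^\top MHx}S-C\Big(\theta^2+\theta\|Y\wedge1\|_2+\frac{cR}S\Big).\tag{5.3}$$

*Proof.* By scaling, assume $\|M\|_{\rm op}=1$. Put $a=|M^{1/2}x|$ and $\xi=\langle Mx,Z\rangle/a$, with $\xi=0$ if $a=0$. Then $\|\xi\|_q\lesssim1$ and $|L|\le2\theta|\xi|$.

Write $e^\phi=(1+Y)(1+\tilde L)$ with $\tilde L=L/(1+Y)$. Since $Se^\phi\ge(a+\bar\sigma\xi)^2+\bar\sigma^2$,
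$$e^{-\phi}\le\frac1{1+\tilde L}=1-\frac{2\bar\sigma a\xi}{Se^\phi}\le1+|\xi|+2\xi^2 .$$
Now $0\le\tilde L-\log(1+\tilde L)\le\tilde L^2/(1+\tilde L)$ gives (5.2).

For (5.3), use $\tilde L\ge L-|L|(Y\wedge1)$ and Lemma 4.1(c). By concavity of the logarithm, updating $R$ adds at least $(R/S)e^{-\phi}\ell\ge-Cc(R/S)e^{-\phi}$. ∎

## 6. Controlling the evolution path

### 6.1. Proof of Lemma 4.2

We have $r'-1=(1-c)^2(r-1)+\mathcal R$, where
$$\sqrt d\,|\mathcal R|\lesssim\sqrt{c/d}\,|\langle p,Z\rangle|+c\,\frac{\big||Z|^2-d\big|}{\sqrt d}.$$
The first term is sub-Gaussian at scale $\sqrt{cr}$. By (5.1), the second is subexponential at scale $c$.

Next, $|M^{1/2}x'|\ge\big||M^{1/2}x|+\bar\sigma\langle a,Z\rangle\big|$ for a vector $a$ determined by the state, with $|a|\le\sqrt d$. The map $u\mapsto\log(h^2+u^2)$ is $h^{-1}$-Lipschitz. Hence
$$W'/W\le\exp\big(|\ell|+\gamma|\langle a,Z\rangle|/d\big).\tag{6.1}$$

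Let $J=\exp(\sqrt d\,|r-1|)$. Since $c\sqrt d=\sqrt c/\varepsilon$, Hölder's inequality gives
$$\|W'J'\|_2\le WJ\exp\Big(-\frac{\sqrt c}\varepsilon|r-1|+C\sqrt c\,(1+r)\Big).$$
Choose $C_3$ so that the exponent is at most $-\sqrt c$ when $|r-1|\ge C_3\varepsilon$. Then at every state,
$$\|W'J'\|_2\le e^{-\sqrt c}WJ+2We^{C_3\varepsilon\sqrt d}.$$
In particular, $WJ$ has bounded unconditional second moments. By (4.1),
$$\sum WJ\lesssim c^{-1/2}e^{C_3\varepsilon\sqrt d}\sum W+o(t).$$
Take $C_1=3C_3$. On bad states, $J\ge\exp(2C_3\varepsilon\sqrt d+\sqrt d|r-1|/3)$. Since $\varepsilon\sqrt d\gtrsim d^{1/4}$, the lemma follows. ∎

### 6.2. The corrector

Throughout this subsection the current state is good. Define
$$y=-\frac c{b\gamma}p,\qquad u=\langle y,e\rangle,\qquad v=\frac c{2\delta}(r-1).$$
Then $|y|\lesssim1/\varepsilon$. The recursion for $p$ gives the exact identities
$$u'=(1-c)(u+I_1)-\frac c\gamma I_2,\qquad v'=(1-b^2)v+b^2I_3,\tag{6.2}$$
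where
$$I_1=\langle y,e'-e\rangle,\qquad I_2=\langle Z,e'\rangle,\qquad I_3=-\frac{1-c}\gamma\langle y,Z\rangle+\frac c{2\gamma^2}(|Z|^2-d).$$
We claim that
$$\begin{aligned}|\mathbb EI_1|&\lesssim c\varepsilon\Gamma,&\|I_1\|_q&\lesssim\sqrt{c\Gamma},\\ \mathbb EI_2&=\gamma(k-1)+O(\Gamma/\sqrt d),&\|I_2\|_q&\lesssim\sqrt\Gamma,\\ \mathbb EI_3&=(1-c)u+O(\varepsilon\sqrt\Gamma),\qquad&\|I_3\|_q&\lesssim1/\varepsilon .\end{aligned}\tag{6.3}$$
The last row follows from Lemma 4.1. If $s>\sqrt d$, the other rows follow from $|I_1|\le2|y|$ and $|I_2|\le|Z|$.

If $s\le\sqrt d$, write $e'=(e+\zeta)/|e+\zeta|$ with $\zeta=\gamma kHZ/d$. Then
$$|e'-e|\le2|\zeta|,\qquad\big|e'-e-\zeta+\langle e,\zeta\rangle e\big|\lesssim|\zeta|^2.$$
Lemma 4.1 gives $|\mathbb E\zeta|+\|\langle e,\zeta\rangle\|_q\lesssim k/d$ and $\||\zeta|\|_q\lesssim k/\sqrt d$. Since $\operatorname{Tr}H=d$, it also gives $\mathbb E\langle Z,\zeta\rangle=\gamma k+O(k/\sqrt d)$. These estimates prove (6.3).

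Define, at every state, the corrector and the corrected step size
$$\chi=\frac{1-c}c\,u+\frac{1-b^2}{b^2}\,v,\qquad\tilde h^2=h^2e^{2\delta\chi/D},$$
and put $\tilde\ell=\Delta\log\tilde h^2$. Always $\delta|\chi|\lesssim1+r$, and on good states $\delta|\chi|\lesssim\varepsilon$.

Write $\ell=2\delta v'/D-\mathfrak n$. For the second rule in (2.1), $\mathfrak n=0$. For the first, $\mathbb E|z_1|=\sqrt d\,(1+O(1/d))$ gives
$$\mathfrak n=\frac cD(\sqrt{r'}-1)^2+O(c\sqrt{r'}/d).$$
In both cases,
$$\|\mathfrak n\|_q\lesssim\delta,\qquad-C\varepsilon\delta\le\mathbb E\mathfrak n\le C\varepsilon\delta(1+\mathbb Ev'^2).\tag{6.4}$$
By (6.2), $v'+\Delta\chi=I_3+(1-c)\Delta u/c$. The terms in $u$ cancel in expectation, and (6.3) yields
$$\mathbb E\tilde\ell=\frac{2\delta}D(1-k)-\mathbb E\mathfrak n+O(\varepsilon\delta\Gamma),\qquad\|\tilde\ell\|_q\lesssim\varepsilon\sqrt{\delta\Gamma}.\tag{6.5}$$

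### 6.3. Proof of Proposition 4.3

The error in (6.5) is quadratic in $k$. To absorb it, we use the fact that an oversized step increases the gradient norm. Define
$$\Lambda=\log\frac{G^2+\tilde h^2}{G^2+\tilde h^2/d},\qquad B=\tilde h^2e^{\sqrt\varepsilon\Lambda}.$$
Since $0\le\Lambda\le\min\{\log d,\log(1+\tilde h^2/G^2)\}$, the bounds on $B/h^2$ in (a) hold.

Consider a good state. For $\varrho\in\{1,1/d\}$, apply (5.2) with $M=H^2$ and $R=\varrho\tilde h^2$, and call the resulting increment $\phi_\varrho$. Here $h^2/S\asymp\min(s^2,1/\varrho)$, and $|HZ|^2\ge d/2$ with probability at least $1/2$. Therefore
$$|\mathbb E\phi_1|\lesssim\delta,\qquad\mathbb E\phi_{1/d}\ge\delta(c_0k^2-Ck),\qquad\|\phi_\varrho\|_q\lesssim\sqrt{\delta\Gamma}.$$
Updating $\tilde h$ adds $(R/S)\tilde\ell+O(|\phi_\varrho\tilde\ell|+\tilde\ell^2)$ to each logarithm. By (6.4) and (6.5), this has mean $O(\delta(1+k)+\varepsilon\delta\Gamma)$. Hence
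$$\mathbb E\Delta\Lambda\le\delta(C-c_0k^2),\qquad\|\Delta\Lambda\|_q\lesssim\sqrt{\delta\Gamma}.\tag{6.6}$$
Combining (6.4)–(6.6),
$$\mathbb E\Delta\log B\le\delta\Big[\frac2D(1-k)+C\sqrt\varepsilon-c_0\sqrt\varepsilon k^2\Big],\qquad\|\Delta\log B\|_q\lesssim\sqrt{\varepsilon\delta\Gamma}.$$

Moreover, $|\Delta\log B|\lesssim1+r+r'+|Z|/\sqrt d$ and $r'\le2r+2b^2|Z|^2/d$. So $\Delta\log B$ has bounded exponential moments of every fixed order. Taylor's formula and Cauchy–Schwarz give
$$\mathbb E\Delta B/B\le\mathbb E\Delta\log B+C\varepsilon\delta\Gamma,\qquad\mathbb E(\Delta B)^2/B^2\lesssim\varepsilon\delta\Gamma\lesssim\varepsilon .$$
This proves the rest of (a), and (b) on good states. On bad states, the first bound in (a) shows that every term in (b) is at most $h^2\mathcal E$ in absolute value.

For (c), Lemma 4.2 with $M=0$ gives $\sum\mathcal E\le d^{-2}t+o(t)$. Since $\Lambda$ is bounded, (6.6) and (4.1) give $\sum k^2\le Ct+o(t)$. Next, (6.2), (6.3) and $c^2d\le K^2$ imply
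$$\mathbb Eu'^2\le(1-c/2)u^2+Cc\Gamma+\mathcal E,$$
$$\mathbb Ev'^2\le(1-b^2)v^2+b^2(\mathbb EI_3)^2+b^4\mathbb EI_3^2\le(1-b^2)v^2+Cb^2(u^2+\Gamma)+\mathcal E .$$
Two more applications of (4.1) give $\sum(u^2+v^2)\le Ct+o(t)$. Finally, sum (6.5) using (6.4), and note that $\log\tilde h_t^2-\log h_t^2=o(t)$. ∎

## 7. Controlling the slow modes

We now prove Proposition 4.5. By Proposition 4.3(c),
$$\sum k_+=T_t+o(1)t+o(t),\qquad T_t\le Ct+o(t),$$
with $C$ independent of $\eta$.

### 7.1. Blocks of many eigenvalues

Let $\Pi$ project onto $n$ coordinates whose eigenvalues are at most $\bar\nu$. Put $S=|\Pi x|^2+\bar\sigma^2$ and $\theta^2=\bar\sigma^2/S\le1$. We claim that there is $N=N(\eta)$ such that, for $n\ge N$,
$$\mathbb E\Delta\log S\ge(1-\eta)\log(1+n\theta^2)-2\delta k_+\bar\nu.\tag{7.1}$$
Apply (5.3). By concavity and Lemma 4.1(a),
$$\mathbb E\log(1+Y)\ge(1-Cn^{-1/2})\log(1+n\theta^2),\qquad\theta^2\le\frac{\log(1+n\theta^2)}{\log(1+n)}.$$
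Also $\|Y\wedge1\|_2\lesssim\sqrt{\log(1+n\theta^2)}$. The errors in (5.3) are thus $O\big(\log(1+n\theta^2)/\sqrt{\log n}\big)$, which proves (7.1).

Suppose that at least $N$ eigenvalues are at most $(1+2\eta)\omega$. Summing (7.1) for that block proves the proposition.

From now on, suppose there are fewer. By the pigeonhole principle, some
$$\varpi\in[(1+\eta)\omega,(1+2\eta)\omega]$$
is at distance at least $\eta\omega/(2N)$ from the spectrum. Then $|\nu_i-\varpi|\ge g\nu_i$ with $g=\eta/(8N)$. Define $\Pi,A,Q,\bar m,\beta,V$ as in Lemma 4.4. We distinguish two cases.

### 7.2. When the bulk sets the rate

Suppose that $d^{-1}\operatorname{Tr}A>\bar m-\eta$. Sort the eigenvalues above $\varpi$ into bins $(\underline\nu_j,\bar\nu_j]$, where
$$\underline\nu_j=\varpi+(1+\eta)^j,\qquad\bar\nu_j=\varpi+(1+\eta)^{j+1},\qquad j\in\mathbb Z.$$
Let $n_j$ be their sizes, and discard the bins with $n_j<N$. An eigenvalue $\nu$ contributes at most $g^{-2}(\nu-\varpi)$ to $\operatorname{Tr}A$. Summing a geometric series, the discarded bins contribute at most a constant. Hence
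$$m_1:=\frac1d\sum_{\nu_i\text{ retained}}\frac{\nu_i^2}{\nu_i-\varpi}\ge\bar m-2\eta\ge2(1-D\omega)-4\eta .$$

For the retained bins, put
$$a_j=\frac{n_j}d\,\frac{\underline\nu_j^2}{(\bar\nu_j-\varpi)^2},\qquad a=\sum_ja_j,\qquad m_0=\sum_ja_j(\bar\nu_j-\varpi).$$
Then $(1+\eta)^{-3}m_1\le m_0\le1/g$, so $m_0k_*\ge2-O(\eta)$. We also have
$$\omega a\ge\min\Big\{\frac18,\frac1{16KD}\Big\}.\tag{7.2}$$
Indeed, $\nu^2/(\nu-\varpi)\le\nu+\varpi\nu^2/(\nu-\varpi)^2$ gives $m_1\le1+2\omega a$, which suffices if $D\omega\le1/4$. Otherwise use $1/2\le m_0\le2Ka$.

Let $\Pi_j,S_j,\theta_j$ be the block quantities of Section 7.1. We have
$$\log(1+n_j\theta_j^2)\ge\frac{\delta h^2\,n_j/d}{S_j+n_j\bar\sigma^2},\qquad\sum_j\underline\nu_j^2(S_j+n_j\bar\sigma^2)\le G^2+2K\delta h^2 .$$
Put $\hat s=(s^{-2}+2K\delta)^{-1/2}$, so that $\hat s\ge k-\varepsilon k^2$. By Cauchy–Schwarz,
$$\sum_ja_j\log(1+n_j\theta_j^2)\ge\delta m_0^2\hat s^2\ge4\delta(m_0\hat s-1).$$
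Thus (7.1) gives
$$\sum_ja_j\,\mathbb E\Delta\log S_j\ge\delta\big[4(1-\eta)(m_0\hat s-1)-2m_0k_+\big]-2\delta k_+\varpi a .$$
By (4.5), the time sum of the bracket is at least
$$(2-4\eta)m_0T_t-(4+o(1))t-o(t)\ge-O(\eta)t-o(t).$$
Apply (4.1), divide by $a$, and use (7.2) and $S_j\le|x|^2+h^2$. This proves the proposition in this case.

### 7.3. When a few eigenvalues set the rate

Suppose that $d^{-1}\operatorname{Tr}A\le\bar m-\eta$, so that Lemma 4.4 applies. Then $\Pi\ne0$, since otherwise $d^{-1}\operatorname{Tr}A=m(\varpi)>\bar m$. The rank of $\Pi$ is less than $N$, so (7.1) is unavailable. We show instead that $\Pi x$ is usually far above the level of its sampling noise.

For a small constant $\alpha\in(0,1)$, put
$$P=\alpha d|\Pi x|^2,\qquad S=V+P,\qquad\tau=\alpha\delta h^2,\qquad W=\frac{h^2}{h^2+Q+P}.$$

**Lemma 7.1.** *For a suitable $\alpha$, we have $\sum W\le\varpi^2d^{-3/4}t+o(t)$.*

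*Proof.* Lemma 4.1(a), (c) and (d) give
$$\mathbb E\Delta P\ge-2\delta k_+\varpi P+c_0\tau,\qquad\|\Delta P\|_8\lesssim\sqrt{\tau P}+\tau.\tag{7.3}$$
Consider the bounded process $\vartheta=V/S$. We have $\Delta\vartheta=(P\Delta V-V\Delta P)/(SS')$. Substituting $1/S'=1/S-\Delta S/(SS')$ yields
$$S^2\Delta\vartheta\le P\Delta V-V\Delta P+\frac{V(\Delta P)^2+S|\Delta V||\Delta P|}{S'}.\tag{7.4}$$

On good states, $\|S/S'\|_8\lesssim1$, by Proposition 4.3(a) and the Lipschitz argument for (6.1). Also $\|\Delta V\|_2=o(1)V$ and $\tau=o(1)S$. By Hölder's and Young's inequalities, the last term of (7.4) has mean at most
$$qP\,\frac{\mathbb E(\Delta V)^2}V+C\tau P+\Big(\frac Cq+o(1)\Big)\tau V,$$
where $C$ depends on neither $q$ nor $\alpha$.

On bad states, that mean is at most $Sh^2\mathcal E$. Indeed, the fixed $L^q$ norms of $S/S'$, $\Delta V/(h\sqrt S)$ and $\Delta P/(h\sqrt S)$ are then at most $d^Ce^{Cr}$.

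Choose $q$ with $C/q\le c_0/4$ and $\alpha$ with $C\alpha\le\eta/6$. Insert (4.3) and (7.3) into (7.4). The two terms in $k_+\varpi PV$ cancel. Since $|\Pi Hx|^2\le\varpi^2P/(\alpha d)$, we obtain, with a new $c_0$,
$$\mathbb E\Delta\vartheta\le\frac{2\delta\varpi^2}{\alpha d}\,k+(-c_0\delta+\mathcal E)\frac{h^2}S .$$
Now apply (4.1) and (4.2) with $M=A+\alpha d\,\Pi$. They give $\sum W\lesssim\varpi^2d^{-7/8}T_t+o(t)$, which proves the lemma. ∎

To finish, apply (5.3) with the same $M$ and $R=h^2$. Here $\theta^2+\|Y\|_2\lesssim\delta W$, and
$$x^\top MHx\le\varpi(Q+P)+G^2,\qquad k_+G^2\le hG+h^2,\qquad G^2\lesssim Q+P .$$
Since $c\lesssim\delta\sqrt d$, we conclude that
$$\mathbb E\Delta\log(h^2+Q+P)\ge-2\delta k_+\varpi-C\delta\big(\sqrt W+\sqrt d\,W\big).$$
By Lemma 7.1 and Cauchy–Schwarz, the time sum of the error is at most
$$C\delta\big(\varpi d^{-3/8}+\varpi^2d^{-1/4}\big)t+o(t)=o(1)\,\omega\delta t+o(t).$$
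As $h^2+Q+P\le d(h^2+|x|^2)$, (4.1) proves Proposition 4.5. ∎
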